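# Scaled B-Nekrasov matrices: hardness of recognition and error bounds for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The class of B-Nekrasov matrices has a quadratic-time membership test. We show that an arbitrarily small enlargement of it by column scaling is intractable. For every fixed $\varepsilon>0$, it is NP-hard to distinguish matrices that become B-Nekrasov when their columns are multiplied by factors in $[1,1+\varepsilon]$ from matrices that are neither H-matrices nor sums of a nonsingular M-matrix and a nonnegative matrix of rank at most one. Nevertheless, for such sums, an error bound for the linear complementarity problem can be computed by linear programming without finding the two summands. It is never larger than the bound of García-Esnaola and Peña under any column scaling, and it can be arbitrarily smaller than their bound.

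**Keywords** Error bounds · Linear complementarity problems · B-Nekrasov matrices · Diagonal scaling · NP-hardness · Hidden Minkowski matrices

**Mathematics Subject Classification** 90C33 · 90C31 · 68Q17 · 15B48

## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the problem $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge0$ and $x^T(Ax+q)=0$. For a P-matrix $A$ there is exactly one solution $x^*$ (see [4]), and Theorem 2.3 of [3] gives
$$\|x-x^*\|_\infty\le\kappa(A)\,\|\min(x,Ax+q)\|_\infty,\qquad \kappa(A):=\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty, \tag{1}$$
where $D=\operatorname{diag}(d)$ and $A_D:=I-D+DA$.

García-Esnaola and Peña [9] introduced the B-Nekrasov matrices, a common generalization of B-matrices and of Nekrasov Z-matrices with positive diagonal. They characterized these matrices by explicit inequalities and bounded $\kappa(A)$ for them. Their method writes $A$ as an M-matrix $B^+$ plus a nonnegative matrix of rank at most one, shows that $\kappa(A)\le(n-1)\kappa(B^+)$, and estimates $\kappa(B^+)$. Further bounds for this class appear in [11] and [6]. The same decomposition is used for B-matrices [7] and MB-matrices [2].

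There are two natural ways to extend the method. One is to scale the columns of $A$, which only changes the units of the unknowns; this is how the $B^S$-matrices of [8] arise from B-matrices. The other is to allow an arbitrary nonnegative rank-one term, since the sum is still a P-matrix (Corollary 2.4 of [14]).

We prove that both extensions give classes whose recognition is NP-hard. So does every class that lies between them, even if H-matrices are added and the scaling factors are confined to a fixed interval $[1,1+\varepsilon]$. In contrast, scaled B-matrices and scaled Nekrasov Z-matrices are recognized by linear programming. We also show that the error bounds given by these extensions are matched or improved by one bound computable in polynomial time.

The closest complexity results that we know are the co-NP-completeness of recognizing P-matrices [5], the NP-hardness of finding an M-matrix in a given polytope of matrices [15], and the NP-hardness of computing a condition number related to $\kappa$ [16]. They do not cover the present problem, where the matrices searched are only the rank-one modifications of $A$. Our error bound builds on the hidden Minkowski matrices of Mangasarian [12] and Pang [13]. That class and its recognition by linear programming are known; the bound and its comparison with [9] appear to be new.

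Section 2 contains the hardness theorem and matrices whose admissible scalings form a highly disconnected set. Section 3 contains the error bound and two examples.

## 2 Scaled B-Nekrasov matrices

Inequalities between vectors or matrices are entrywise, and $e$ is the vector of ones. A *Z-matrix* has no positive entry outside the diagonal. A *P-matrix* has only positive principal minors. A *nonsingular M-matrix* is a Z-matrix that is a P-matrix or, equivalently, that maps some positive vector to a positive vector. We use the following fact from Chapter 6 of [1]:

(M) If $M$ is a nonsingular M-matrix and $M'\ge M$ is a Z-matrix, then $M'$ is a nonsingular M-matrix and $0\le (M')^{-1}\le M^{-1}$.

The *comparison matrix* of $A$ has entries $|a_{ii}|$ on the diagonal and $-|a_{ij}|$ elsewhere. If it is a nonsingular M-matrix, $A$ is an *H-matrix*. A matrix $B$ is *Nekrasov* if, for all $i$,
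$$|b_{ii}|>h_i(B):=\sum_{j<i}|b_{ij}|\frac{h_j(B)}{|b_{jj}|}+\sum_{j>i}|b_{ij}| .$$
Put $r_i^+:=\max\{0,\max_{j\ne i}a_{ij}\}$ and $B^+(A):=A-r^+e^T$. Following [9], $A$ is *B-Nekrasov* if the Z-matrix $B^+(A)$ is Nekrasov and has positive diagonal. In that case $B^+(A)$ is a nonsingular M-matrix.

**Definition 1** A *splitting* of $A$ is a representation $A=M+uv^T$ with $M$ a nonsingular M-matrix and $u,v\ge0$. We write $\mathcal S$ for the class of matrices with a splitting and $\mathcal H$ for the class of H-matrices with positive diagonal. For $\varepsilon>0$, $\mathcal N_\varepsilon$ is the class of matrices $A$ such that $AX$ is B-Nekrasov for some diagonal $X$ with $I\le X\le(1+\varepsilon)I$.

If $X$ is a positive diagonal matrix and $AX$ is B-Nekrasov, then
$$A=B^+(AX)X^{-1}+r^+(X^{-1}e)^T, \tag{2}$$
with $r^+$ computed from $AX$, is a splitting. In particular $\mathcal N_\varepsilon\subseteq\mathcal S$.

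*Remark 1* Let $X=\operatorname{diag}(x)$ with $x>0$. The matrix $AX$ is a B-matrix exactly when $(Ax)_i>0$ and $(Ax)_i>n\,a_{ij}x_j$ for all $i$ and all $j\ne i$. These conditions are linear in $x$. If $A$ is a Z-matrix with positive diagonal, induction shows that each $h_i(AX)$ is linear in $x$. So, for both classes that [9] unifies, the admissible scalings form a convex set. Whether it contains an $X$ with $I\le X\le(1+\varepsilon)I$ is decided by linear programming.

We now associate a matrix with an instance of the maximum cut problem. Fix $\varepsilon>0$ and a rational $c>1$ with $c^2\le1+\varepsilon$, and put $\gamma:=(1-1/c)^2$. Let $G$ be a simple graph with vertex set $V$, $p$ vertices and $g\ge1$ edges, and let $1\le k\le g$. Denote by $\operatorname{mc}(G)$ the largest number of edges in a cut. After adding isolated vertices, we may assume that
$$c\Big(1-\frac1{2p}\Big)\ge1. \tag{3}$$

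Let $W$ be the set of the $2g$ ordered pairs $(a,b)$ of adjacent vertices. Let $T$ be the disjoint union $\{0\}\cup V\cup W$, and let $m:=|T|$. Let $F=(f_{lj})_{l,j\in T}$ be the matrix whose only nonzero entries are
$$f_{(a,b),a}=1,\qquad f_{(a,b),b}=c\qquad((a,b)\in W).$$
Define
$$\sigma_0:=2g\Big(1+\frac1c\Big)+\gamma(k-1),\qquad \mu:=8g-\frac{\sigma_0}{p},\qquad K:=\Big\lceil\frac{32\,p\,g\,m}{\gamma}\Big\rceil .$$
Since $0<\sigma_0<4g$ and $p\ge2$, we have $6g<\mu<8g$. Let $\Delta=\operatorname{diag}(\mu_l)_{l\in T}$, where $\mu_0=2$, $\mu_a=4p$ for $a\in V$, and $\mu_i=\mu$ for $i\in W$. For every real $\sigma$, the definition of $\mu$ gives
$$\sum_{l\in T}\frac1{\mu_l}-\frac{\sigma}{4p\mu}=\frac34+\frac{8g-\sigma/p}{4\mu}=1-\frac{\sigma-\sigma_0}{4p\mu}. \tag{4}$$
The matrix of the reduction has $K+1$ block rows and columns, with blocks of order $m$:
$$A(G,k):=\begin{pmatrix} I&&&-\Delta^{-1}\\ &\ddots&&\vdots\\ &&I&-\Delta^{-1}\\ I+F&\cdots&I+F&K(I-\Delta^{-1})\end{pmatrix}. \tag{5}$$

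The first lemma links cuts with rank-one upper bounds for $F$.

**Lemma 1** *Let $u,v\in\mathbb R^T$ be positive vectors with $uv^T\ge F$, and let*
$$\sigma(u,v):=\sum_{i\in W}\sum_{a\in V}\frac{f_{ia}}{u_iv_a}.$$
*Then $\sigma(u,v)\le2g(1+1/c)+\gamma\operatorname{mc}(G)$. If $v_a=v_b$ for some edge $\{a,b\}$, then also $\sigma(u,v)\le2g(1+1/c)+\gamma(g-1)$.*

*Proof* Write $v_a=c^{-s_a}$. The two nonzero terms with $i=(a,b)$ are at most $1$, and their quotient is $c^{s_a-s_b-1}$. So their sum is at most $1+c^{-|s_a-s_b-1|}$. Adding over both orientations of every edge,
$$\sigma(u,v)\le\sum_{\{a,b\}}\big(2+\psi(s_a-s_b)\big),\qquad\psi(s):=c^{-|s-1|}+c^{-|s+1|}.$$
The function $\psi$ is even, and it is convex between any two consecutive integers. Moreover,
$$\psi(0)=\frac2c,\qquad\psi(\pm1)=\frac2c+\gamma,\qquad\psi(s)\le\frac2c\quad(|s|\ge2).$$
Thus $\psi\le2/c+\gamma$ everywhere, and the second assertion follows.

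For the first assertion we use the standard rounding by a random shift. Take $\theta$ uniform in $[0,1)$ and put $\hat s_a:=\lfloor s_a+\theta\rfloor$. The difference $\hat s_a-\hat s_b$ has mean $s_a-s_b$ and equals either its floor or its ceiling. By convexity,
$$\psi(s_a-s_b)\le\mathbb E\,\psi(\hat s_a-\hat s_b)\le\frac2c+\gamma\Pr(\hat s_a-\hat s_b\text{ is odd}).$$
For each $\theta$, the edges with an odd difference form a cut. Summing over the edges completes the proof. ∎

The next lemma applies to every splitting of (5).

**Lemma 2** *The matrix $A=A(G,k)$ is not an H-matrix. Suppose that $A=M+\tilde u\tilde v^T$ is a splitting. Let $u$ be the last block of $\tilde u$, and let $v$ be the entrywise minimum of the first $K$ blocks of $\tilde v$. Then $u,v>0$, $uv^T\ge I+F$ and $\sigma(u,v)>\sigma_0$.*

*Proof* Select the index $0$ in each block. The corresponding principal submatrix of the comparison matrix of $A$ is
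$$\begin{pmatrix}I&-e/2\\-e^T&K/2\end{pmatrix},$$
which is singular. Hence $A$ is not an H-matrix.

All entries of the blocks $I+F$ lie outside the diagonal of $A$. As $M$ is a Z-matrix, $uv^T\ge I+F$. In particular $t^*_l:=u_lv_l\ge1$ for all $l\in T$, so $u,v>0$. The matrix
$$M':=A-(0,\dots,0,u^T)^T(v^T,\dots,v^T,0)$$
is a Z-matrix with $M'\ge M$, so it is a P-matrix by (M). The Schur complement of its leading identity block of order $Km$ is
$$K(I-\Delta^{-1})+K(I+F-uv^T)\Delta^{-1}=KN\Delta^{-1},\qquad N:=\Delta+F-uv^T.$$
Therefore $N$ is a P-matrix. Since $F$ vanishes on $V\times V$ and on $W\times W$, the positivity of the principal minors of $N$ indexed by $V$ and by $W$ means that
$$\sum_{a\in V}t^*_a<4p,\qquad\sum_{i\in W}t_i^*<\mu. \tag{6}$$

From $F\Delta^{-1}F=0$ we get $(\Delta+F)^{-1}=\Delta^{-1}-\Delta^{-1}F\Delta^{-1}$ and $\det(\Delta+F)=\det\Delta>0$. So $\det N>0$ gives $v^T(\Delta+F)^{-1}u<1$. With $y_{ia}:=f_{ia}/(u_iv_a)\in[0,1]$, this inequality reads $\Phi(t^*)<1$, where
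$$\Phi(t):=\sum_{l\in T}\frac{t_l}{\mu_l}-\frac1{4p\mu}\sum_{i\in W}\sum_{a\in V}y_{ia}t_it_a .$$
Keep the numbers $y_{ia}$ fixed. On the box $e\le t\le t^*$ we have $\partial\Phi/\partial t_0=1/2$ and, by (6),
$$\frac{\partial\Phi}{\partial t_i}=\frac1\mu\Big(1-\frac1{4p}\sum_{a\in V}y_{ia}t_a\Big)>0,\qquad
\frac{\partial\Phi}{\partial t_a}=\frac1{4p}\Big(1-\frac1\mu\sum_{i\in W}y_{ia}t_i\Big)>0 .$$
Hence $\Phi(e)\le\Phi(t^*)<1$. By (4), $\Phi(e)=1-(\sigma(u,v)-\sigma_0)/(4p\mu)$, and so $\sigma(u,v)>\sigma_0$. ∎

Conversely, a large cut produces a scaling close to the identity.

**Lemma 3** *Suppose that at least $k$ edges join $S\subseteq V$ to its complement. Put $u_0:=1$, $u_a:=c$ for $a\in S$, $u_a:=1$ for $a\in V\setminus S$, and $u_{(a,b)}:=\max\{u_a,cu_b\}$. Then there is a diagonal $X$ with $I\le X\le c^2I$, whose first $K$ diagonal blocks equal $U:=\operatorname{diag}(u)$, such that $A(G,k)X$ is B-Nekrasov.*

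*Proof* For $l\in T$ let $\sigma_l:=\sum_jf_{lj}u_j/u_l$. Then $\sigma_l=0$ for $l\notin W$, and $\sigma_l\le2$ for $l\in W$. For an edge $\{a,b\}$, the sum $\sigma_{(a,b)}+\sigma_{(b,a)}$ equals $2+2/c$ if the edge is not cut, and $3+c^{-2}=2+2/c+\gamma$ if it is cut. Hence $\sigma:=\sum_l\sigma_l\ge\sigma_0+\gamma$. Define
$$\eta_l:=1-\frac{\sigma_l}{4p},\qquad \xi_l:=\frac{\eta_l}{\mu_l},\qquad X:=\operatorname{diag}\big(U,\dots,U,U\operatorname{diag}(\eta)\big).$$
For $l\in W$ we have $u_l\in\{c,c^2\}$, so (3) gives $I\le X\le c^2I$. Also $0<\xi_l\le1/2$ for all $l$, and $\xi_a=1/(4p)$ for $a\in V$. By (4),
$$\rho:=\sum_{l\in T}\xi_l=1-\frac{\sigma-\sigma_0}{4p\mu}<1-\frac{\gamma}{32pg},\qquad\text{so}\qquad K(1-\rho)>m. \tag{7}$$

Let $B:=B^+(A(G,k)X)$. In each of the first $K$ blocks, row $l$ of $A(G,k)X$ has diagonal entry $u_l$ and one other nonzero entry, $-u_l\xi_l$, to its right. These rows are unchanged in $B$. They satisfy the Nekrasov condition, and their ratio $h_j(B)/b_{jj}$ equals $\xi_l$.

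Now consider row $l$ of the last block. Its off-diagonal entries in $A(G,k)X$ are zero or of the form $(I+F)_{lj}u_j$. The largest of them is $u_l$, attained for $j=l$. So in $B$ this row has entries $-(u_l-(I+F)_{lj}u_j)$ in each of the first $K$ blocks, $m-1$ off-diagonal entries $-u_l$ in the last block, and diagonal entry
$$b=u_l\big(K(\eta_l-\xi_l)-1\big).$$
Assume inductively that all earlier rows have a positive diagonal entry and satisfy the Nekrasov condition. Then the Nekrasov sum $h$ of the present row satisfies
$$h\le K\sum_{j\in T}\big(u_l-(I+F)_{lj}u_j\big)\xi_j+(m-1)u_l=u_l\Big(K\Big(\rho-\xi_l-\frac{\sigma_l}{4p}\Big)+m-1\Big).$$
By (7), $b-h\ge u_l(K(1-\rho)-m)>0$. Since $h\ge0$, also $b>0$, which completes the induction. ∎

Every row of this matrix $B$ except the last has a negative entry to the right of the diagonal. So the scaled matrix also meets the extra hypothesis of Theorem 2 of [9].

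**Theorem 1** *Fix $\varepsilon>0$, and let $\mathcal C$ be any class of square matrices with*
$$\mathcal N_\varepsilon\subseteq\mathcal C\subseteq\mathcal S\cup\mathcal H .$$
*Then deciding whether a rational matrix belongs to $\mathcal C$ is NP-hard. This remains true when all numerators and denominators of the entries are bounded by a polynomial in the order.*

*Proof* Deciding whether $\operatorname{mc}(G)\ge k$ is NP-complete [10]. Since $c$ is fixed, $A(G,k)$ is built in polynomial time and its entries have the stated size. If $\operatorname{mc}(G)\ge k$, then $A(G,k)\in\mathcal N_\varepsilon$ by Lemma 3. If $\operatorname{mc}(G)\le k-1$, Lemma 1 gives $\sigma(u,v)\le\sigma_0$ for all positive $u,v$ with $uv^T\ge F$. Then $A(G,k)\notin\mathcal S\cup\mathcal H$ by Lemma 2. ∎

The theorem covers $\mathcal N_\varepsilon$, $\mathcal S$ and $\mathcal S\cup\mathcal H$. It also covers the closures of the B-Nekrasov matrices and of the MB-matrices under positive column scalings, with or without simultaneous permutations of rows and columns. Unless P = NP, none of these classes has a characterization that, like Theorem 1 of [9], can be checked in polynomial time.

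The convexity observed in Remark 1 also fails, and this needs no complexity assumption.

**Proposition 1** *Fix $\varepsilon>0$. For every $g\ge1$ there is a matrix $A$ of order $O(g^4)$ such that the set of positive diagonal $X$ for which $AX$ is B-Nekrasov has at least $2^g$ connected components. Each of these $2^g$ components contains an $X$ with $I\le X\le(1+\varepsilon)I$.*

*Proof* Let $G$ consist of $g$ disjoint edges and the isolated vertices needed for (3), and let $A:=A(G,g)$. Its order is $(K+1)m=O(g^4)$. For $X$ in the set, apply Lemma 2 to the splitting (2). The resulting vector $v$ is the minimum of the first $K$ blocks of $X^{-1}e$, so it depends continuously on $X$. Since $\sigma(u,v)>\sigma_0=2g(1+1/c)+\gamma(g-1)$, Lemma 1 shows that $v_a\ne v_b$ on every edge. Hence the signs of the $g$ differences $v_a-v_b$ are constant on each component. Choosing one end of every edge to form $S$ in Lemma 3 realizes all $2^g$ sign patterns. ∎

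*Remark 2* Lemma 3 guarantees the Nekrasov inequalities in the last block only with an inverse polynomial relative margin. We do not know whether the problem remains NP-hard when a scaling with $h_i(B^+)\le\theta\,b_{ii}$ is promised for a fixed $\theta<1$.

## 3 Error bounds without a splitting

From now on $n\ge2$. Suppose that $X$ is positive diagonal and $AX$ is B-Nekrasov. Applying (1) and the inequality $\kappa(AX)\le(n-1)\kappa(B^+(AX))$ to $LCP(AX,q)$, and returning to the original unknowns, gives an error bound for $LCP(A,q)$ with constant
$$\beta(A,X):=(n-1)\,\kappa\big(B^+(AX)\big)\,\|X\|_\infty\max\{1,\|X^{-1}\|_\infty\}. \tag{8}$$
The bounds in Theorem 2 of [9] and Theorem 4 of [11] are at least $\beta(A,I)$, because each is $n-1$ times an upper bound for $\kappa(B^+(A))$. By Theorem 1, it is NP-hard even to decide whether (8) is available for some $X$. We now construct a bound that avoids this search.

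For a real number $t$, consider the following linear system in $z,\pi\in\mathbb R^n$ and $Y=(y_{ij})\in\mathbb R^{n\times n}$:
$$\begin{aligned}
&e\le z\le te,\qquad Az\ge e,\qquad \pi\ge0,\qquad e^T\pi=1,\qquad Ye=0,\\
&y_{ij}\ge\pi_j\ \text{ and }\ (AY)_{ij}\ge\pi_j\quad(i\ne j),\qquad |y_{ij}|\le t\pi_j\quad(\text{all }i,j).
\end{aligned} \tag{9}$$
Let $\lambda(A)$ be the infimum of the numbers $t$ for which (9) is solvable, with $\lambda(A)=\infty$ if there are none.

We call $A$ *hidden Minkowski* if there is a Z-matrix $Z$ such that $AZ$ is a Z-matrix, $Ze>0$ and $AZe>0$. This is an equivalent form of the usual definition (see [13] and Section 3.11 of [4]).

**Theorem 2** *Let $A$ be a real $n\times n$ matrix, $n\ge2$.*

*(i) If $\lambda(A)<\infty$, then $A$ is a P-matrix and $\max\{\kappa(A),n-1\}\le\lambda(A)$.*

*(ii) $\lambda(A)<\infty$ if and only if $A$ is hidden Minkowski.*

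*(iii) For rational $A$ and $\delta\in(0,1)$, one can decide whether $\lambda(A)<\infty$ and, if so, find a solution of (9) with $t\le(1+\delta)\lambda(A)$, in time polynomial in the size of $A$ and $\log(1/\delta)$.*

*Proof* (i) Take a solution of (9). Row $j$ of $Ye=0$ gives $t\pi_j\ge-y_{jj}\ge1-\pi_j$. Hence $\pi>0$. Choosing $j$ with $\pi_j\le1/n$ shows that $t\ge n-1$.

Fix $d\in[0,1]^n$. By (9), $A_Dz\ge e$ and $(A_DY)_{ij}\ge\pi_j$ for $i\ne j$. Define a linear map $L:\mathbb R\times\mathbb R^n\to\mathbb R^n$ by
$$L(\alpha,w):=A_D(\alpha z+Yw).$$
Call a pair $(\alpha,w)$ *normalized* if $\alpha\ge0$ and $\min_iw_i=0$. Since $Ye=0$, adding a multiple of $e$ to $w$ does not change $L(\alpha,w)$. Such an addition, preceded if necessary by a change of sign, makes any pair normalized. For a normalized pair, a component $i$ with $w_i=0$ gives
$$\|L(\alpha,w)\|_\infty\ge L(\alpha,w)_i\ge\alpha+\pi^Tw. \tag{10}$$
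As $\pi>0$, it follows that the kernel of $L$ is spanned by $(0,e)$. So $L$ is onto and $A_D$ is nonsingular.

Consequently every $x\in\mathbb R^n$ equals $\pm(\alpha z+Yw)$ for some normalized pair. By (9) and (10),
$$\|x\|_\infty\le t(\alpha+\pi^Tw)\le t\,\|A_Dx\|_\infty .$$
Thus $\|A_D^{-1}\|_\infty\le t$. Finally, $\det A_D$ does not vanish on $[0,1]^n$ and equals $1$ at $d=0$. Its values at the vertices, which are the principal minors of $A$, are therefore positive.

(ii) Given a solution of (9), take $Z:=\theta z\pi^T-Y$ with $\theta>0$ so small that $\theta z\le e$ and $\theta Az\le e$. Then $Z$ and $AZ$ are Z-matrices, $Ze=\theta z>0$ and $AZe=\theta Az>0$.

Conversely, multiply a given $Z$ by a positive number so that $z:=Ze\ge e$ and $Az\ge e$. Then $z$, $\pi:=e/n$ and $Y:=z\pi^T-Z$ solve (9) with $t_0:=\max\{\|z\|_\infty,\ n\max_{i,j}|y_{ij}|\}$.

(iii) The conditions that $Z$ and $AZ$ be Z-matrices with $Ze\ge e$ and $AZe\ge e$ form a linear system. If it is solvable, linear programming finds a solution of polynomial size, and hence a number $t_0$ of polynomial size. Solvability of (9) is monotone in $t$, and $\lambda(A)\ge1$. Bisection on $[1,t_0]$ therefore needs $O(1+\log(t_0/\delta))$ linear programs, each of polynomial size. ∎

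The next result compares $\lambda(A)$ with all splittings at once.

**Theorem 3** *Let $A=M+uv^T$ be a splitting with $v>0$, $n\ge2$. Then*
$$\lambda(A)\le\max\Big\{\|z\|_\infty,\ \max_j\frac1{v_j}\sum_{l\ne j}v_lz_l\Big\} \tag{11}$$
*for every $z$ with $z\ge e$ and $Mz\ge e$, and there is such a $z$ with $\|z\|_\infty\le\kappa(M)$. Moreover, $\lambda(A)\le\beta(A,X)$ for every positive diagonal $X$ such that $AX$ is B-Nekrasov, and $\lambda$ is finite on all of $\mathcal S$.*

*Proof* We have $Az\ge Mz\ge e$. Put $\pi_j:=v_jz_j/(v^Tz)$ and $Y:=z\pi^T-\operatorname{diag}(z)$. Then $Ye=0$ and $v^TY=0$, so $AY=MY$. For $i\ne j$,
$$y_{ij}=z_i\pi_j\ge\pi_j,\qquad(AY)_{ij}=(Mz)_i\pi_j-m_{ij}z_j\ge\pi_j .$$
Also $|y_{jj}|/\pi_j=v_j^{-1}\sum_{l\ne j}v_lz_l$. Hence (9) holds with $t$ equal to the right side of (11).

Let $x$ solve $LCP(M,Me-e)$ and put $z:=x+e$. Then $\min(z,Mz)=e$. So $z\ge e$, $Mz\ge e$, and $M_Dz=e$ for some $d\in\{0,1\}^n$. Therefore $\|z\|_\infty\le\kappa(M)$.

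Now let $AX$ be B-Nekrasov. Choose $z'\ge e$ with $B^+(AX)z'\ge e$ and $\|z'\|_\infty\le\kappa(B^+(AX))$, and put $\theta:=\max\{1,\|X^{-1}\|_\infty\}$. The vector $z:=\theta Xz'$ is admissible in (11) for the splitting (2), and $v_lz_l=\theta z'_l$. So the right side of (11) is at most $(n-1)\theta\|X\|_\infty\|z'\|_\infty\le\beta(A,X)$.

Finally, if the vector $v$ of a splitting has zero entries, then $A=(M-\delta ue^T)+u(v+\delta e)^T$ is a splitting for small $\delta>0$, and (11) applies to it. ∎

*Remark 3* Matrices in $\mathcal H$ are also known to be hidden Minkowski (Section 3.11 of [4]). Thus $\mathcal S\cup\mathcal H$ lies in a subclass of the P-matrices that can be recognized in polynomial time. Unless P = NP, the class $\mathcal S\cup\mathcal H$ in Theorem 1 therefore cannot be replaced by the class of all P-matrices.

The first example compares $\lambda$ with the numerical bound obtained in [9].

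*Example 1* Example 1 of [9] gives the bound $4.5375$ for the matrix $A$ below. Take
$$A=\begin{pmatrix}60&20&20&30\\10&50&-20&10\\-60&0&60&-10\\30&30&20&40\end{pmatrix},\qquad
Y=\frac1{82}\begin{pmatrix}-61&20&21&20\\21&-62&21&20\\21&24&-65&20\\21&20&21&-62\end{pmatrix},$$
together with $\pi=\frac1{82}(21,20,21,20)^T$ and $z=(1,1,1.2,1)^T$. Direct multiplication shows that (9) holds with $t=3.1$. Hence $3\le\lambda(A)\le3.1$.

The second example shows that the improvement is unbounded, even when the splitting may be chosen freely.

*Example 2* Let $C$ be the $3\times3$ permutation matrix with ones in positions $(1,3)$, $(2,1)$ and $(3,2)$, and let
$$A=I+aC+b\,ee^T,\qquad0<a<\tfrac12,\quad b\ge0.$$
Then $B^+(A)=(1-a)I-aC^2$. So $A$ is B-Nekrasov and satisfies the hypotheses of Theorem 2 of [9]. For $b\ge1$ it is not an H-matrix. Since $B^+(A)e=(1-2a)e$, the bounds of [9] and [11] are at least $2/(1-2a)$.

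Take $z=e$, $\pi=e/3$ and $Y=\frac13(-4I+3C+C^2)$. Then
$$3AY=(a-4)I+(3-4a)C+(1+3a)C^2,$$
so (9) holds with $t=4$. Hence $\lambda(A)\le4$ for all these $a$ and $b$.

Now let $b=0$, and let $A=M+uv^T$ be any splitting. Read indices modulo $3$. As $M$ is a Z-matrix, $u_iv_{i-1}\ge a$. So the numbers $t_i:=u_iv_i=1-m_{ii}\in(0,1)$ satisfy $\prod t_i\ge a^3$. The arithmetic-geometric mean inequality then gives $\prod(1-t_i)\le(1-a)^3$. Let $M'$ be $M$ with its entries $(i,i-1)$ replaced by zeros. By (M),
$$\kappa(M)\ge\big((M')^{-1}\big)_{11}=\frac{(1-t_2)(1-t_3)}{\prod(1-t_i)-\prod t_i}\ge\Big(1-\frac{a^3}{(1-a)^3}\Big)^{-1}.$$
The right side tends to infinity as $a\to1/2$. Thus the infimum of $\kappa(M)$ over all splittings is unbounded on this family, while $\lambda(A)\le4$.

*Remark 4* Like the bounds of [9] and [11], $\lambda(A)$ is never smaller than $n-1$. We do not claim that it is close to $\kappa(A)$, and for H-matrices the bound of [3] can be better, as $A=I$ shows. Computing $\lambda(A)$ also costs more than evaluating the explicit formulas. When a splitting is already known, (11) is a cheaper alternative.
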